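# Third-Order Projection-Like Retractions and the Obstruction to Fourth Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Absil and Malick showed that a tangent step, followed by a return to a submanifold along a smooth field of transverse subspaces (a retractor), defines a retraction. They also gave a sufficient condition for second order. This paper studies how accurate such retractions can be. For smooth submanifolds of Euclidean spaces, we give necessary and sufficient conditions for orders two and three, and an explicit retractor that always has order three. Order four is much more restrictive. On a connected submanifold whose second fundamental form defines a reduced complete intersection at every point, it is attainable if and only if the submanifold is an open part of a transverse intersection of quadrics. The exponential map itself is then induced by a retractor. In dimension at least two, the only compact connected hypersurfaces with a fourth-order retractor are the ellipsoids. For generic third-order Taylor data in dimension $d$, the best order is three below a critical codimension that grows like $d^2$, and the exponential is locally attained from that codimension on. The best order is also determined for fixed-rank matrices and Stiefel manifolds.

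**Key words.** retraction, retractor, order conditions, second fundamental form, quadric, fixed-rank matrices, Stiefel manifold

**AMS subject classifications.** 53A07, 53B25, 65F30, 65K05, 90C30

## 1. Introduction

An optimization method on a manifold needs a rule that turns a tangent vector into a new feasible point. Retractions [4, 1] provide such rules by approximating the Riemannian exponential. A retraction $R$ has *order $p$* if
$$R(x,u)-\mathrm{Exp}(x,u)=O(\|u\|^{p+1}).\tag{1.1}$$
Orders above two have become relevant with the higher-order Riemannian methods of Gutman and Lobo [10], who count the lack of suitable retractions among the obstacles to implementation.

For submanifolds of Euclidean spaces, a standard construction is due to Absil and Malick [2]. One moves from $x$ to $x+u$ and returns to the submanifold along a subspace $D(x,u)$; the field $D$ is called a *retractor*. They proved that every retractor induces a retraction [2, Th. 4.2], and that this retraction has order two if $D(x,0)$ is the normal space [2, Th. 4.9].

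Further second-order retractions have since been obtained for fixed-rank matrices [3], from Newton's iteration [17], and from alternating projections [5]. Higher orders are available by other means, such as projected polynomials on some matrix manifolds [9, 10] and multistage integrators for constrained mechanical systems [12]. We are not aware of earlier results on which orders above two a retractor can reach on a general submanifold. That question is the subject of this paper.

The paper is organized as follows. Section 2 expresses the error in (1.1) through a residual that is affine in the retractor. In Section 3, we replace the sufficient condition of [2] by necessary and sufficient conditions for orders two and three. We then show that, on every smooth submanifold, *returning along the normal space taken at one third of the step gives order three*.

Section 4 shows that three is the best order valid on all submanifolds, and describes when it can be exceeded. Under a regularity assumption on the second fundamental form, which is generic when the codimension is less than the dimension, there is a gap. Either no retractor has order four, or the submanifold is cut out by quadrics and some retractor induces the exponential exactly (Theorem 4.3, for connected submanifolds). For generic Taylor data, we decide between order three and exactness in every dimension and codimension, in terms of an algebraic threshold (Theorem 4.5). We end with fixed-rank matrices and Stiefel manifolds. Some assumption is needed for the gap (Example 4.6), and we do not classify all degenerate submanifolds.

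The rigidity statement has close relatives in affine and projective geometry. The characterization of quadric hypersurfaces by their cubic form goes back to Maschke, Pick, Berwald and Fubini; see [16, 14]. For complex projective varieties, Landsberg and Robles [14] treat codimension two. Landsberg [13] characterizes complete intersections of quadrics, under nondegeneracy assumptions, by equations of orders three, four and five. We borrow his viewpoint of osculating quadrics. Our proof shows that a fourth-order retractor forces the third-order equation and that, under our regularity assumption, this equation alone suffices in any codimension.

## 2. Retractors on submanifolds

This section fixes the notation and establishes two expansions used throughout.

### 2.1. Background and notation

Smooth means $C^\infty$. We consider a smooth submanifold $\mathcal M$ of a Euclidean space $\mathcal E$, of dimension $d\ge1$ and codimension $c\ge1$, with the induced metric. Its tangent and normal spaces at $x$ are $T_x$ and $N_x$.

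*Graphs.* Near $x$, the submanifold consists of the points $x+y+f_x(y)$, with $y\in T_x$ small and $f_x(y)\in N_x$. The map $(x,y)\mapsto f_x(y)$ is smooth [2, Lemma 4.7]. Dropping $x$ from the notation, we write
$$f(y)=F_2(y)+F_3(y)+O(\|y\|^4),\qquad J(y)=\mathrm DF_2(y):T_x\to N_x,$$
with $F_j$ homogeneous of degree $j$. Thus $2F_2(u)$ is the second fundamental form evaluated at $(u,u)$. The normal space at $x+y+f(y)$ is
$$\{\nu-\mathrm Df(y)^\top\nu:\ \nu\in N_x\}.\tag{2.1}$$

*Ideals.* In orthonormal bases, $F_2$ is a list of quadratic forms $q_1,\dots,q_c$ in $d$ variables. We denote by $I_x$ the ideal that they generate in $\mathbb C[u_1,\dots,u_d]$. A real polynomial in $I_x$, or in a power of $I_x$, has a representation with real coefficients, as one sees by taking real parts. We also evaluate polynomial identities at complex $u$; transposition never involves conjugation.

*Retractors.* A retractor is a smooth field of $c$-dimensional subspaces $D(x,u)\subset\mathcal E$, defined near the zero section of $\mathrm T\mathcal M$, with $D(x,0)\cap T_x=\{0\}$. By [2, Th. 4.2] and its proof, for small $u$ the affine space $x+u+D(x,u)$ meets $\mathcal M$ in exactly one point $R(x,u)$ near $x$. The map $R$ is a retraction: it is smooth, and $R(x,u)=x+u+O(\|u\|^2)$.

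By [2, Lemma 4.8], near the zero section,
$$D(x,u)=\{\nu+A(x,u)\nu:\ \nu\in N_x\}\tag{2.2}$$
for a unique smooth field of linear maps $A(x,u):N_x\to T_x$. Conversely, every such field defines a retractor. For fixed $x$, we expand
$$A(x,u)=A_0+A_1(u)+A_2(u)+O(\|u\|^3),$$
with $A_j$ homogeneous of degree $j$.

**Definition 2.1 (Order of a retractor).** *A retractor has* order $p$ at $x$ *if the induced retraction satisfies (1.1) at $x$. It has* order $p$ *if this holds at every point. It is* exact *if $R=\mathrm{Exp}$ near the zero section.*

Order $p$ thus means order at least $p$.

### 2.2. The residual of a retractor

Split the exponential into tangent and normal parts:
$$\mathrm{Exp}(x,u)=x+h+v,\qquad h=h(x,u)\in T_x,\qquad v=f(h)\in N_x.$$

**Lemma 2.2 (Expansion of the exponential).** *With all polynomials evaluated at $u$,*
$$h=u-\tfrac13J^\top F_2-\tfrac12J^\top F_3-\tfrac16(\mathrm DF_3)^\top F_2+O(\|u\|^5),\qquad v=F_2+F_3+O(\|u\|^4).$$

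*Proof.* Let $\eta(t)=h(x,tu)$. The acceleration of a geodesic is normal, so (2.1) gives
$$\eta''=-\mathrm Df(\eta)^\top(f\circ\eta)''.$$
In particular $\eta''(0)=0$ and $\eta(t)=tu+O(t^3)$. It follows that
$$f(\eta)=t^2F_2+t^3F_3+O(t^4),\qquad \mathrm Df(\eta)=tJ+t^2\mathrm DF_3+O(t^3).$$
Therefore
$$\eta''=-2t\,J^\top F_2-t^2\big(6J^\top F_3+2(\mathrm DF_3)^\top F_2\big)+O(t^3).$$
Integrating twice identifies the Taylor coefficients of the smooth map $h$. □

We define the *residual* of the retractor (2.2) by
$$\rho(x,u)=h(x,u)-u-A(x,u)\,v(x,u).\tag{2.3}$$
It vanishes exactly when $\mathrm{Exp}(x,u)\in x+u+D(x,u)$.

**Lemma 2.3 (Residual and error).** *Locally uniformly in $x$,*
$$\mathrm{Exp}(x,u)-R(x,u)=\rho(x,u)+O\big(\|u\|\,\|\rho(x,u)\|\big).$$
*Hence a retractor has order $p$ at $x$ if and only if $\rho(x,u)=O(\|u\|^{p+1})$. It is exact if and only if $\rho=0$ near the zero section.*

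*Proof.* Write $R(x,u)=x+r+f(r)$. By (2.2), $r-u=Af(r)$, so
$$\rho=(h-r)-A\big(f(h)-f(r)\big).$$
Since $h,r=O(\|u\|)$ and $\mathrm Df(0)=0$, we have $f(h)-f(r)=O(\|u\|\,\|h-r\|)$. For small $u$, this gives first $\|h-r\|\le2\|\rho\|$ and then the stated estimate. □

## 3. Third-order retractions

The order conditions can now be read off the residual.

**Theorem 3.1 (Orders two and three).** *Let $D$ be a retractor on $\mathcal M$ and let $x\in\mathcal M$.*

1. *$D$ has order two at $x$ if and only if $F_2(u)\in D(x,0)$ for all $u\in T_x$.*
2. *$D$ has order three at $x$ if and only if, in addition,*
$$A_0F_3(u)+\big(A_1(u)+\tfrac13J(u)^\top\big)F_2(u)=0\quad\text{for all }u\in T_x.\tag{3.1}$$

*Moreover, for every smooth retraction $S$ on $\mathcal M$, the field*
$$D(x,u)=N_{S(x,u/3)}\tag{3.2}$$
*is a retractor of order three.*

*Proof.* By Lemma 2.2,
$$\rho=-A_0F_2-\big[A_0F_3+(A_1+\tfrac13J^\top)F_2\big]+O(\|u\|^4).$$
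A normal vector $\nu$ belongs to $D(x,0)$ if and only if $A_0\nu=0$. Both equivalences thus follow from Lemma 2.3.

For $\theta\in\mathbb R$, consider $D(x,u)=N_{S(x,\theta u)}$. This field is smooth and equals $N_x$ at $u=0$, so it is a retractor. We have $S(x,\theta u)=x+y+f(y)$ with $y=\theta u+O(\|u\|^2)$. By (2.1), $A=-\mathrm Df(y)^\top$, so $A_0=0$ and $A_1=-\theta J^\top$. Consequently
$$\mathrm{Exp}(x,u)-R(x,u)=\big(\theta-\tfrac13\big)J(u)^\top F_2(u)+O(\|u\|^4),\tag{3.3}$$
and $\theta=1/3$ gives order three. □

In particular, the condition $D(x,0)=N_x$ of [2, Th. 4.9] is necessary for order two precisely when the values of $F_2$ span $N_x$.

**Example 3.2 (Orthographic and projective retractions).** Let $S(x,u)$ be the point of $\mathcal M$ nearest to $x+u$. Then $\theta=0$ and $\theta=1$ give the orthographic and projective retractions of [2]. Since $\langle J(u)^\top F_2(u),u\rangle=2\|F_2(u)\|^2$, formula (3.3) shows that neither has order three at a point where $F_2\ne0$. □

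The value $1/3$ has a simple interpretation. The geodesic $\gamma(t)=\mathrm{Exp}(x,tu)$ satisfies
$$\gamma(1)-x-u=\int_0^1(1-t)\,\gamma''(t)\,dt,\qquad \gamma''(t)\in N_{\gamma(t)},\tag{3.4}$$
and $1/3$ is the node of the one-point Gauss rule for the weight $1-t$. Note that (3.2) requires no curvature information.

## 4. Retractors beyond the third order

We state the results in Section 4.1, prove them in Sections 4.2 and 4.3, and then turn to matrix manifolds.

### 4.1. Fourth order, exactness and quadrics

We say that $\mathcal M$ is *cut out by quadrics* if there are $c$ polynomials of degree at most two that vanish on $\mathcal M$ and have linearly independent differentials at each point of $\mathcal M$. Then $\mathcal M$ is an open subset of their common zero set.

**Proposition 4.1 (Exact retractors).** *If every point of $\mathcal M$ has a neighborhood in $\mathcal M$ that is cut out by quadrics, then $\mathcal M$ has an exact retractor.*

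Our main result is a strong converse, under the following assumption.

**Definition 4.2 (Regular point).** *Let $\mathcal Z_x=\{u\in\mathbb C^d:F_2(u)=0\}$, and let $\mathcal Z_x^\circ$ be the subset where $J(u)$ has rank $c$. The point $x$ is* regular *if $\mathcal Z_x^\circ$ is dense in $\mathcal Z_x$.*

In algebraic terms, $q_1,\dots,q_c$ define a reduced complete intersection. This requires $c<d$. When $c<d$, it holds for generic $F_2$ by Bertini's theorem. On a hypersurface, it means that at least two principal curvatures are nonzero.

**Theorem 4.3 (Fourth order forces quadrics).** *Let $\mathcal M$ be connected, and assume that all its points are regular. The following are equivalent:*

1. *$\mathcal M$ has a retractor of order four;*
2. *$\mathcal M$ has an exact retractor;*
3. *$\mathcal M$ is cut out by quadrics.*

For compact hypersurfaces, no curvature assumption is needed.

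**Corollary 4.4 (Ellipsoids).** *A compact connected smooth hypersurface of dimension $d\ge2$ has a retractor of order four if and only if it is an ellipsoid.*

In large codimension a retractor has more freedom. Let $c_*(d)$ be the least number of real quadratic forms in $d$ variables whose ideal contains every quartic form.

**Theorem 4.5 (Generic order).** *For all $d,c\ge1$, there is a nonempty Zariski-open set $\mathcal G$ of pairs of homogeneous maps $\mathbb R^d\to\mathbb R^c$ of degrees two and three with the following property. Suppose that the pair $(F_2,F_3)$ of $\mathcal M$ at $x$, written in orthonormal bases, belongs to $\mathcal G$.*

1. *If $c<c_*(d)$, no retractor has order four at $x$.*
2. *If $c\ge c_*(d)$, some neighborhood of $x$ has an exact retractor.*

*Moreover,*
$$\max\Big\{d,\frac{(d+2)(d+3)}{12}\Big\}\le c_*(d)\le\Big\lceil\frac{(d+1)(d+2)}6\Big\rceil.\tag{4.1}$$

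Fröberg's conjecture [8] predicts the exact value of $c_*(d)$. We neither use nor prove that prediction.

**Example 4.6 (Plane curves).** Order four does not imply exactness on every submanifold. For a plane curve, write $f(y)=f_2y^2+f_3y^3+f_4y^4+O(y^5)$, with coefficients smooth in $x$. The arc length formula $u=\int_0^h\sqrt{1+f'(y)^2}\,dy$ gives
$$u-h=\tfrac23f_2^2h^3+\tfrac32f_2f_3h^4+\big(\tfrac9{10}f_3^2+\tfrac85f_2f_4-\tfrac25f_2^4\big)h^5+O(h^6).$$
Using $h$ as the variable instead of $u$, write $-A=\alpha_0+\alpha_1h+\alpha_2h^2+\alpha_3h^3+O(h^4)$. By (2.3), the choice
$$\alpha_0=0,\qquad\alpha_1=\tfrac23f_2,\qquad\alpha_2=\tfrac56f_3$$
gives order four on every plane curve. Where $f_2\neq0$, order four forces this choice, and order five further requires
$$\alpha_3f_2=\tfrac1{15}f_3^2+\tfrac{14}{15}f_2f_4-\tfrac25f_2^4.$$
At an ordinary inflection, $f_2$ has an isolated zero and $f_3\ne0$, so $\alpha_3$ would be unbounded. The best order on a curve with such a point is therefore exactly four. □

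### 4.2. Proof of the main result

The three statements of Theorem 4.3 are linked by the condition
$$F_3(u)=a_x(u)F_2(u)\quad\text{for all }u\in T_x,\tag{4.2}$$
where $a_x(u)$ is an endomorphism of $N_x$ that is linear in $u$ and smooth in $x$. We first show that (4.2) yields an exact retractor. At regular points, we then derive (4.2) from order four, and finally integrate it to obtain the quadrics.

**Lemma 4.7 (Linear transport of the acceleration).** *If (4.2) holds on $\mathcal M$, then $\mathcal M$ has an exact retractor.*

*Proof.* Let $\gamma(t)=\mathrm{Exp}(x,tu)$. Lemma 2.2 gives
$$\gamma''(0)=2F_2(u),\qquad\gamma'''(0)=6F_3(u)-2J(u)^\top F_2(u).$$
Let $\Pi_x$ be the orthogonal projector onto $N_x$, and define a smooth field of endomorphisms of $\mathcal E$ by
$$K(x,u)=\big(3a_x(u)-J(u)^\top\big)\Pi_x.$$
By (4.2), $\gamma'''(0)=K(x,u)\gamma''(0)$. This holds for every $(x,u)$, so $\gamma'''=K(\gamma,\gamma')\gamma''$ along the whole geodesic.

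Let $\Psi(t)$ solve $\Psi'=K(\gamma,\gamma')\Psi$ with $\Psi(0)=\mathrm{id}$. Then $\gamma''(t)=2\Psi(t)F_2(u)$. Set
$$L(x,u)=2\int_0^1(1-t)\Psi(t)\,dt.$$
The map $L$ is smooth near the zero section, and $L(x,0)=\mathrm{id}$ because $K(x,0)=0$. Hence $D(x,u)=L(x,u)N_x$ is a retractor. By (3.4),
$$\mathrm{Exp}(x,u)-x-u=L(x,u)F_2(u)\in D(x,u),$$
so its residual vanishes. □

On an ellipsoid, the linear equation for $\gamma''$ amounts to the classical first integral of Joachimsthal.

*Proof of Proposition 4.1.* Let $\Phi:\mathcal E\to\mathbb R^c$ collect the polynomials for one neighborhood. For $x$ in this neighborhood, the restriction $G_x$ of $\mathrm D\Phi(x)$ to $N_x$ is invertible. The terms of degree three in $\Phi(x+y+f(y))=0$ give
$$G_xF_3(y)+\mathrm D^2\Phi\big(y,F_2(y)\big)=0.$$
Thus (4.2) holds locally, with $a_x(y)=-G_x^{-1}\mathrm D^2\Phi(y,\cdot)$. Since (4.2) is affine in $a_x$, a partition of unity gives a global solution. Lemma 4.7 applies. □

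**Lemma 4.8 (Obstruction to fourth order).** *Assume that $q_1,\dots,q_c$ are linearly independent at $x$ and that some retractor has order four at $x$. Then there is a map $\Lambda(u):N_x\to T_x$, linear in $u$, such that $\Lambda(u)F_2(u)=0$ for all $u$ and*
$$\text{every component of }\ \big(J^\top+6\Lambda\big)F_3\ \text{ belongs to }I_x.\tag{4.3}$$
*In particular, for $u\in\mathbb C^d$,*
$$F_2(u)=0\ \text{ and }\ F_3(u)\in\operatorname{range}J(u)\quad\Longrightarrow\quad J(u)^\top F_3(u)=0.\tag{4.4}$$

*Proof.* The values of $F_2$ span $N_x$, so order two gives $A_0=0$. Put $\Lambda=A_1+\frac13J^\top$. Then (3.1) reads $\Lambda F_2=0$. By Lemma 2.2, the quartic term of the residual is
$$-\tfrac12J^\top F_3-\tfrac16(\mathrm DF_3)^\top F_2-A_1F_3-A_2F_2.$$
It vanishes if and only if
$$(J^\top+6\Lambda)F_3=-\big((\mathrm DF_3)^\top+6A_2\big)F_2,$$
which proves (4.3).

Differentiating $\Lambda F_2=0$ at a zero $u$ of $F_2$ gives $\Lambda(u)J(u)=0$. If $F_3(u)$ lies in the range of $J(u)$, then $\Lambda(u)F_3(u)=0$, and (4.4) follows from (4.3). □

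The next lemma collects classical facts on reduced complete intersections. Its last item is a case of the equality between their symbolic and ordinary powers.

**Lemma 4.9 (Algebra at a regular point).** *Let $x$ be regular.*

1. *A polynomial that vanishes on $\mathcal Z_x^\circ$ belongs to $I_x$.*
2. *The forms $q_i$ are algebraically independent. If $\sum_i\ell_iq_i=0$ with linear forms $\ell_i$, then all $\ell_i$ are zero.*
3. *Let $j\ge1$. If $g$ is a form of positive degree whose first partial derivatives belong to $I_x^j$, then $g\in I_x^{j+1}$.*

*Proof.* By regularity, $I_x$ has codimension $c$. An ideal of codimension $c$ generated by $c$ polynomials has no embedded primes, by the unmixedness theorem [7, §18.2]. By the Jacobian criterion, $I_x$ is reduced at the general point of each component of $\mathcal Z_x$. It is therefore radical, and item 1 follows from the Nullstellensatz.

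Near a point of $\mathcal Z_x^\circ$, the $q_i$ are part of a holomorphic coordinate system. They are thus algebraically independent. Differentiating $\sum\ell_iq_i=0$ shows that each $\ell_i$ vanishes on $\mathcal Z_x^\circ$. Hence $\ell_i\in I_x$, and $\ell_i=0$ by degree.

For item 3, Euler's identity gives $g\in I_x^j$, say $g=\sum_{|\alpha|=j}g_\alpha q^\alpha$. At each point of $\mathcal Z_x^\circ$, the form $g$ vanishes and its first derivatives vanish to order at least $j$. So $g$ vanishes there to order at least $j+1$. In the above coordinates, this forces every $g_\alpha$ to vanish at that point. By item 1, $g_\alpha\in I_x$. □

To integrate (4.2), we use osculating quadrics, as in [13]. Let $\mathcal P$ be the space of real polynomials of degree at most two on $\mathcal E$, and set
$$W_j(x)=\{P\in\mathcal P:\ P(x+y+f_x(y))=O(\|y\|^j)\}.$$
For $P\in W_j(x)$, let $[P]_j$ be the term of degree $j$ in this expansion.

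**Lemma 4.10 (Moving the contact point).** *Let $j\ge1$, and let $x\mapsto P_x\in\mathcal P$ be smooth, with $P_x\in W_j(x)$ for all $x$ in an open subset of $\mathcal M$. Its derivative $\dot P$ at $x$ in a direction $w\in T_x$ satisfies*
$$\dot P\in W_{j-1}(x),\qquad[\dot P]_{j-1}=-\partial_w[P_x]_j.$$

*Proof.* Fix $x$, let $\varphi(y)=x+y+f_x(y)$, and put $k(s,y)=P_{\varphi(s)}(\varphi(s+y))$. For all small $s$, the $y$-derivatives of $k$ of order less than $j$ vanish at $y=0$. The same is then true of the $s$-derivatives of $k$. At $s=0$, this gives
$$\dot P(\varphi(y))+\partial_w(P_x\circ\varphi)(y)=O(\|y\|^j),$$
which is the claim. □

*Proof of Theorem 4.3.* Proposition 4.1 gives 3 ⇒ 2, and 2 ⇒ 1 is immediate. We assume 1 and prove 3.

*Step 1: condition (4.2) holds.* Lemma 4.8 applies, since the $q_i$ are independent. For $u\in\mathcal Z_x^\circ$, the map $J(u)$ is onto and $J(u)^\top$ is injective, so (4.4) gives $F_3(u)=0$. By Lemma 4.9(1), the components of $F_3$ belong to $I_x$. Thus $F_3=a_xF_2$ for some $a_x$ linear in $u$. By Lemma 4.9(2), this linear system for $a_x$ is injective. Its data are smooth in $x$, so its solution is smooth.

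*Step 2: the spaces $W_3$ and $W_4$.* Write the points of $\mathcal E$ as $x+y+z$, with $y\in T_x$ and $z\in N_x$. Comparing terms of degree at most two shows that $W_3(x)$ consists of the polynomials
$$P=\langle\lambda,z-F_2(y)\rangle+\langle\ell(y),z\rangle+b(z),\tag{4.5}$$
where $\lambda\in N_x$, the map $\ell:T_x\to N_x$ is linear, and $b$ is a quadratic form on $N_x$. For such $P$,
$$[P]_3=\langle\lambda,F_3(y)\rangle+\langle\ell(y),F_2(y)\rangle=\langle a_x(y)^\top\lambda+\ell(y),F_2(y)\rangle\in I_x.\tag{4.6}$$
By Lemma 4.9(2), $P\in W_4(x)$ if and only if $\ell(y)=-a_x(y)^\top\lambda$.

Let $Q_x^1,\dots,Q_x^c$ be the components of $z-F_2(y)-a_x(y)z$ in a smooth local orthonormal frame of the normal bundle. They are elements of $\mathcal P$ that depend smoothly on $x$. We have shown that $W_4(x)$ is spanned by the $Q_x^i$ and the quadratic forms $b(z)$.

*Step 3: the space $W_5$.* By Lemma 4.10 and (4.6), the partial derivatives of $[Q_x^i]_4$ belong to $I_x$. Lemma 4.9(3) gives $[Q_x^i]_4\in I_x^2$. Hence $[Q_x^i]_4=b_x^i\circ F_2$ for a quadratic form $b_x^i$ on $N_x$. By algebraic independence, $b_x^i$ is unique, and so it is smooth in $x$ as in Step 1. Put
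$$P_x^i=Q_x^i-b_x^i(z)\in W_5(x).$$
The differentials of $P_x^1,\dots,P_x^c$ at $x$ are linearly independent. Every $P\in W_4(x)$ can be written $\sum_i\lambda_iP_x^i+b(z)$, and then
$$[P]_4=b\circ F_2\in I_x^2.\tag{4.7}$$
This term is zero only if $b=0$. Therefore $P_x^1,\dots,P_x^c$ form a basis of $W_5(x)$.

*Step 4: $W_5(x)$ does not depend on $x$.* By Lemma 4.10 and (4.7), the partial derivatives of $[P_x^i]_5$ belong to $I_x^2$. So $[P_x^i]_5\in I_x^3$ by Lemma 4.9(3). The ideal $I_x^3$ contains no nonzero form of degree five. Hence $P_x^i\in W_6(x)$ for all $x$.

By Lemma 4.10 once more, the derivatives of $x\mapsto P_x^i$ belong to $W_5(x)$. Along a smooth curve in the domain of the frame, we thus have a linear system $\dot P^i=\sum_j\Gamma_{ij}P^j$ with smooth coefficients. A linear functional on $\mathcal P$ that annihilates all the $P^i$ at one time therefore annihilates them at all times. So $W_5(x)$ is locally constant, and by connectedness it is a fixed space $W$.

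For every $x\in\mathcal M$, a basis of $W=W_5(x)$ consists of $c$ polynomials that vanish at $x$ and have independent differentials there. This is statement 3. □

*Proof of Corollary 4.4.* Ellipsoids are covered by Proposition 4.1. Conversely, assume that $\mathcal M$ has a retractor of order four.

We begin with a remark on ranks. Let $P\in W_3(x)$ with $\mathrm DP(x)\ne0$. By (4.5), with $z$ now a scalar and $\lambda\ne0$, the homogenization of $P$ has the form
$$\widehat P(y,z,t)=z\big(\lambda t+\ell(y)+\beta z\big)-\lambda F_2(y).$$
Its rank, which does not depend on the choice of affine coordinates, is therefore
$$\operatorname{rank}\widehat P=\operatorname{rank}F_2+2.\tag{4.8}$$

At a point of $\mathcal M$ farthest from the origin, $F_2$ is definite. By Theorem 4.3, some $P\in\mathcal P$ vanishes on $\mathcal M$ near this point and has nonzero differential there. By (4.8), $\widehat P$ is nondegenerate. Hence $\mathrm DP\ne0$ at every zero of $P$.

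Let $U$ be the nonempty open set of points of $\mathcal M$ near which $P|_{\mathcal M}$ vanishes, and let $x$ be in its closure. Then $P|_{\mathcal M}$ vanishes to infinite order at $x$, so $P\in W_5(x)$. By (4.8), $F_2$ has rank $d$ at $x$. Thus $x$ has a connected neighborhood of regular points. By Step 4 above, $W_5$ is constant on this neighborhood, so $P$ vanishes there and $x\in U$.

It follows that $U=\mathcal M$. So $\mathcal M$ is a compact connected component of a nonsingular real quadric. By the affine classification of quadrics, it is an ellipsoid. □

### 4.3. Generic submanifolds

We use the following case of a theorem of Hochster and Laksov [11]. For a nonempty Zariski-open set of $c$-tuples of quadratic forms in $d$ variables, the map
$$(\ell_1,\dots,\ell_c)\longmapsto\textstyle\sum_i\ell_iq_i\tag{4.9}$$
from $c$-tuples of linear forms to cubic forms has rank $\min\{cd,\binom{d+2}3\}$.

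*Proof of Theorem 4.5.* We start with (4.1). If $c\ge(d+1)(d+2)/6$, then (4.9) is generically onto, so the ideal contains all cubics and hence all quartics. This gives the upper bound. Conversely, if the ideal contains all quartics, then $c\binom{d+1}2\ge\binom{d+3}4$, that is, $c\ge(d+2)(d+3)/12$. The forms also have no common nonzero complex zero, so $c\ge d$.

*Case $c<c_*(d)$.* By (4.1), $c<(d+1)(d+2)/6$, so (4.9) is generically injective. Let $\mathcal G_0$ be the set of $F_2$ such that (4.9) is injective, $q_1$ is nondegenerate, and the quartic part of the ideal has the largest possible dimension. This set is nonempty and Zariski-open. Let $\mathcal G$ consist of the pairs with $F_2\in\mathcal G_0$ for which some component of $J^\top F_3$ is outside the ideal. On $\mathcal G_0$ this is a condition of nonvanishing of minors, so $\mathcal G$ is Zariski-open.

To see that $\mathcal G$ is nonempty, fix $F_2\in\mathcal G_0$ and take $F_3=(g,0,\dots,0)$ with $g$ a cubic form. The components of $J^\top F_3$ are the products $g\,\partial_jq_1$. The $\partial_jq_1$ span the linear forms, so these products span all quartics as $g$ and $j$ vary. Since $c<c_*(d)$, one of them is outside the ideal.

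Now let the pair at $x$ belong to $\mathcal G$, and suppose that some retractor has order four at $x$. Injectivity of (4.9) implies that the $q_i$ are linearly independent and that $\Lambda=0$ in Lemma 4.8. Then (4.3) contradicts the definition of $\mathcal G$.

*Case $c\ge c_*(d)$.* Let $\mathcal G$ be the nonempty Zariski-open set of pairs for which the ideal contains all quartics. Suppose that the pair at $\bar x$ belongs to $\mathcal G$, and work in smooth orthonormal frames near $\bar x$. Let $\mu(u)$ be the column of all monomials of degree four.

The map $(g_i)\mapsto\sum g_iq_i$, from tuples of quadratic forms to quartic forms, is onto for $x$ near $\bar x$ and has a right inverse that is smooth in $x$. Hence
$$\mu(u)=G(x,u)F_2(u)$$
for a matrix $G$ that is smooth in $x$ and quadratic in $u$. Since $v=F_2+O(\|u\|^3)$, we get $Gv-\mu=O(\|u\|^5)$. Taylor's formula with integral remainder yields
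$$G(x,u)v(x,u)=\big(\mathrm{id}+E(x,u)\big)\mu(u),$$
with $E$ smooth and $E(x,0)=0$.

Let $A^*$ represent the third-order retractor (3.2). By the same formula, its residual is $B(x,u)\mu(u)$ with $B$ smooth. The field
$$A=A^*+B\,(\mathrm{id}+E)^{-1}G$$
is smooth near $(\bar x,0)$. By (2.3), its residual is $B\mu-B(\mathrm{id}+E)^{-1}Gv=0$, so it defines an exact retractor near $\bar x$. □

### 4.4. Retractors on fixed-rank matrices

Let $\mathcal R_r$ be the manifold of $n\times m$ matrices of rank $r$, where $1\le r<\min\{n,m\}$, with the Frobenius metric. Let $X=U\Sigma V^\top$ be a thin singular value decomposition of $X\in\mathcal R_r$. In orthonormal bases that extend $U$ and $V$, tangent vectors have the form
$$Z=\begin{bmatrix}Z_{11}&Z_{12}\\ Z_{21}&0\end{bmatrix},$$
and normal vectors occupy the lower right block. By [2, Prop. 4.11],
$$f(Z)=Z_{21}(\Sigma+Z_{11})^{-1}Z_{12}.\tag{4.10}$$

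**Proposition 4.11 (Best order on fixed-rank matrices).** *For a small tangent vector $Z$, put $G=(X+Z/3)V$ and $H=(X+Z/3)^\top U$. Then*
$$R(X,Z)=(X+Z)H\,\big(G^\top(X+Z)H\big)^{-1}G^\top(X+Z)\tag{4.11}$$
*is induced by a retractor of order three. If $r=1$, there is an exact retractor. If $r\ge2$, no retractor has order four at any point.*

*Proof.* Take the orthographic retraction for $S$ in (3.2). By (4.10), the column and row spaces of $S(X,Z/3)$ are spanned by the columns of $G$ and $H$. Hence
$$D(X,Z)=\{Y:\ G^\top Y=0,\ YH=0\}.$$
For small $Z$, the matrix (4.11) is well defined, has rank $r$, and is close to $X$. It differs from $X+Z$ by an element of $D(X,Z)$. So it is the induced retraction, and Theorem 3.1 applies.

For $r=1$, the $2\times2$ minors containing a given nonzero entry cut out $\mathcal R_1$ locally. Proposition 4.1 gives an exact retractor.

Let $r\ge2$. From (4.10),
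$$F_2(Z)=Z_{21}\Sigma^{-1}Z_{12},\qquad F_3(Z)=-Z_{21}\Sigma^{-1}Z_{11}\Sigma^{-1}Z_{12}.$$
The values of $F_2$ span the normal space, so its components are linearly independent. With $E_{ij}$ denoting matrix units of the appropriate sizes, choose
$$Z_{21}=E_{11}\Sigma,\qquad Z_{11}=E_{12},\qquad Z_{12}=\Sigma E_{21}.$$
Then $F_2(Z)=0$ and $F_3(Z)=-E_{11}$. Let $Z'$ be the tangent vector whose only nonzero block is $Z'_{12}=-E_{11}$. We have $J(Z)Z'=-E_{11}=F_3(Z)$, and therefore
$$\langle Z',J(Z)^\top F_3(Z)\rangle=\|F_3(Z)\|^2=1.$$
This violates (4.4), so order four is impossible at $X$. □

Formula (4.11) has the form of a generalized Nyström approximation [15] of $X+Z$, with test matrices taken at one third of the step. Once $U$ and $V$ are known, it needs only matrix products and one $r\times r$ inversion.

### 4.5. Retractors on Stiefel manifolds

The Stiefel manifold $\{X\in\mathbb R^{n\times m}:X^\top X=I_m\}$ is cut out by quadrics. It therefore has an exact retractor, which we can write explicitly.

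By [6, §2.2.2], the geodesic with initial data $(X,Z)$ satisfies
$$\gamma''(t)=-\gamma(t)\,e^{t\Omega}Z^\top Z\,e^{-t\Omega},\qquad\Omega=X^\top Z.$$
For symmetric $m\times m$ matrices $C$, define
$$\mathcal L_{X,Z}(C)=2\int_0^1(1-t)\,\gamma(t)\,e^{t\Omega}Ce^{-t\Omega}\,dt.$$
At $Z=0$, this is the isomorphism $C\mapsto XC$ onto the normal space. So the range of $\mathcal L_{X,Z}$ is a retractor, and it is exact by (3.4).

This formula involves the geodesic itself, but its Taylor polynomials in $Z$ do not. Truncation at degree $p-2$ changes $A$ by $O(\|Z\|^{p-1})$, hence the residual by $O(\|Z\|^{p+1})$. It thus gives a retractor of order $p$ for every $p\ge2$. For instance, as $C$ ranges over the symmetric matrices, the directions
$$XC+\tfrac13\big(ZC+X[\Omega,C]\big)+\tfrac1{12}\big(2Z[\Omega,C]+X[\Omega,[\Omega,C]]-XZ^\top ZC\big)$$
form a retractor of order four, where $[\cdot,\cdot]$ is the matrix commutator.
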